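\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}

\title{\LARGE \bf
Constant-Factor Approximation of the Cheapest\\ $r$-Robust Graphs in Metric Spaces
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{empty}

\begin{abstract}
Resilient consensus relies on $r$-robust communication graphs, whose links consume range, bandwidth, and energy. These costs depend on where the agents are. We study the cheapest $r$-robust graph on $n\geq 2r-1$ given points of an arbitrary metric space, for any $r\geq2$. (a) We give polynomial-time constructions whose total length is within an absolute constant of the minimum, whose energy is within a constant depending only on the path-loss exponent, or whose range is at most three times the minimum. All three follow from one theorem for arbitrary symmetric costs, in which each output link is priced as a walk of at most three steps. (b) We construct a single graph of maximum degree at most $2r$ that is within constant factors for all these objectives at once. (c) For every fixed $r\geq3$, we prove that unless $\mathrm P=\mathrm{NP}$, two steps allow no finite factor and the range factor three cannot be improved in general metrics. The other constants are explicit but large.
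\end{abstract}

\section{Introduction}
A robot team that runs a consensus protocol can be misled by a single faulty or hostile member. The \textit{Weighted Mean-Subsequence-Reduced} (W-MSR) algorithm prevents this by having each agent discard extreme values, and it succeeds when the communication graph is $r$-\textit{robust} for a large enough $r$ \cite{zhang2012,LeBlanc13}. Such graphs need many links, while radios have limited range, bandwidth, and energy.

A designer who knows the positions of the agents therefore wants the cheapest $r$-robust graph on them. For $r=1$, the answer is a minimum spanning tree. For $r\geq2$, even checking whether a proposed graph is $r$-robust is coNP-complete \cite{zhang2015}. We show that the design problem can nevertheless be solved within factors that depend on neither $r$ nor the number of agents $n$.

Lee and Panagou \cite{lee2024} determine the least number of edges when $n\in\{2r-1,2r\}$, building on the graphs of \cite{Guerrero17}, and they treat maximum $(r,s)$-robustness in \cite{lee2025}. Their lower bounds come from moving nodes across a cut one at a time and counting the edges that each move forces. Those results concern small teams in which all links cost the same. We use the same counting argument at every cost level to handle any $n$ and unequal costs.

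Positions are considered in \cite{Guerrero19,Guerrero20}, which give sufficient communication ranges for lattice formations, and in \cite{voronoi}, which builds robust graphs from Voronoi neighbors. Geometric graphs on a line are analyzed in \cite{zhang2015}, and robustness is enforced through algebraic connectivity in \cite{saulnier2017}. These works do not compare their networks with the cheapest robust one on an arbitrary configuration, and we know of no earlier constant-factor guarantee of that kind.

For $r$-connectivity, such guarantees are classical under metric costs \cite{khuller}. They do not transfer to robustness: two distant crowds can be made $r$-connected with $r$ long links, whereas $r$-robustness needs $r(r+1)/2$ of them. Our construction instead combines ideas from connected facility location \cite{swamy} and bottleneck approximation \cite{hochbaum} with lower bounds specific to robustness.

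\emph{Contributions:} Let $r\geq2$ and $n\geq2r-1$. (a) For arbitrary symmetric costs, we compute an $r$-robust graph that costs at most $414$ times the optimum when each of its links is priced as the cheapest walk of at most three steps (Theorem~\ref{thm:main}). In a metric space, this approximates length and energy within constants and range within three. (b) In a metric space, we compute one graph of maximum degree at most $2r$ that is within constant factors for all these objectives (Theorem~\ref{thm:ring}). (c) For fixed $r\geq3$, the three steps and the range factor three in general metrics are optimal unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}).

\emph{Organization:} Section~\ref{sec:prelim} fixes notation and recalls known results. Section~\ref{sec:lower} proves lower bounds on the cost, and Section~\ref{sec:construction} constructs graphs that meet them up to constants. Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:concl} concludes.

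\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation and Basic Graph Theory}
Graphs $\G=(\V,\E)$ are simple and undirected, and $n=|\V|$. We write $x_+=\max\{x,0\}$ and $[M]=\{1,\dots,M\}$.

A \textit{cost} is a symmetric function $c:\V\times\V\to\mathbb R_{\geq0}$ with $c(v,v)=0$. It need not satisfy the triangle inequality. For statements on running time, its values are given as rational numbers. We write $c(v,S)=\sum_{u\in S}c(v,u)$ and $c(\G)=\sum_{\{u,v\}\in\E}c(u,v)$. The least cost of a walk from $u$ to $v$ with at most $h$ steps, in the complete graph on $\V$, is $c_h(u,v)$. If $c$ is a metric, then $c_h=c$.

For $t\geq0$, let $\B_t(v)=\{u:c(u,v)\leq t\}$, which contains $v$, and let $\B^2_t(v)=\bigcup_{y\in\B_t(v)}\B_t(y)$. The number of edges of $\G$ with cost greater than $t$ is $L_\G(t)$. We use two classical results.

\begin{prop}[\cite{stiebitz}]
\label{prop:stiebitz}
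Let $f:\V\to\mathbb Z_{\geq0}$, and let every node $v$ of a graph have degree at least $2f(v)+1$. Then $\V$ splits into two nonempty parts such that every $v$ has at least $f(v)$ neighbors in its own part.
\end{prop}

\begin{prop}[\cite{akr,gw}]
\label{prop:steiner}
Given nonnegative lengths $\ell$ on the pairs of $\V$ and a set of terminals, one can compute in polynomial time a tree $T$ containing the terminals such that $\ell(T)\leq2\sum_e\ell(e)x_e$ for all weights $x\geq0$ that put total weight at least one on every cut separating two terminals.
\end{prop}

\subsubsection{Fundamentals of W-MSR and $r$-Robustness}

\begin{definition}[$\mathbf r$-\textbf{reachable} \cite{LeBlanc13}]
A nonempty set $S\subseteq\V$ is $r$-reachable if one of its nodes has at least $r$ neighbors outside $S$.
\end{definition}

\begin{definition}[$\mathbf r$-\textbf{robust} \cite{LeBlanc13}]
A graph is $r$-robust if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.
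\end{definition}

With parameter $F$, W-MSR tolerates up to $F$ misbehaving neighbors of each normal agent if the graph is $(2F+1)$-robust. It needs $(F+1)$-robustness even when no agent misbehaves \cite{LeBlanc13}.

An $r$-robust graph has at least $2r-1$ nodes, so throughout we assume $r\geq2$ and $n\geq2r-1$. We write $\OPT$ for the minimum of $c(\G)$ over all $r$-robust graphs on $\V$. Our main construction grows a small graph by the following two rules.

\begin{prop}[\cite{Guerrero17,lee2024}]
\label{prop:seed}
Let $P,Q$ be disjoint, with $|P|=r-1$ and $|Q|=r$. The graph on $P\cup Q$ whose edges are all pairs that meet $Q$ is $r$-robust. It has $3r(r-1)/2$ edges.
\end{prop}

\begin{prop}[\cite{zhang2012,LeBlanc13}]
\label{prop:attach}
Adding a new node with $r$ neighbors to an $r$-robust graph gives an $r$-robust graph.
\end{prop}

\section{Lower Bounds on the Cost of $r$-Robust Graphs}
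\label{sec:lower}
We first record structures that every $r$-robust graph contains. We then define three quantities that can be computed from $c$ alone and bound each of them by a multiple of $\OPT$.

\subsection{Necessary Structures}
The first lemma is the node-moving argument of \cite{lee2024}, stated for any $n$. Let $\Gamma(j)=\sum_{i=1}^j(r-i+1)$.

\begin{lemma}
\label{lem:peel}
Let $\G$ be $r$-robust.
\begin{itemize}
\item[(a)] Every nonempty set of at most $r-1$ nodes is $r$-reachable. In particular, all degrees are at least $r$.
\item[(b)] If $J\subseteq I$ and $|I|\leq r-1$, then $J$ can be listed as $y_1,y_2,\dots$ so that $y_j$ has at least $j$ neighbors outside $I$.
\item[(c)] If $1\leq j\leq r$ and both $S$ and $\V\setminus S$ have at least $j$ nodes, then at least $\Gamma(j)$ edges leave $S$.
\end{itemize}
\end{lemma}

\begin{proof}
The complement of a set of at most $r-1$ nodes is nonempty and not $r$-reachable. This gives (a).

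Suppose that all nonempty subsets of a set $I$ are $r$-reachable. Repeatedly remove a node with at least $r$ neighbors outside the current set. The $i$th removed node has at least $r-i+1$ neighbors outside $I$. In (b), this applies by (a), and the $j$th last node of $J$ to be removed has $i\leq r-j$. In (c), it applies to $S$ or to $\V\setminus S$, since otherwise two disjoint nonempty sets would not be $r$-reachable. We count the edges of the first $j$ removed nodes.
\end{proof}

\begin{lemma}
\label{lem:degree}
Let $\G$ be $r$-robust and let $X\subset\V$ with $|X|\leq r-1$. Then some node outside $X$ has at least $2r-2-2|X|$ neighbors outside $X$.
\end{lemma}

\begin{proof}
Suppose not. Then the degrees $\delta(v)$ in $\G-X$ satisfy $1\leq\delta(v)\leq2(r-|X|)-3$. Apply Proposition~\ref{prop:stiebitz} to $\G-X$ with $f(v)=\lfloor(\delta(v)-1)/2\rfloor$. Each node has at most $\lfloor\delta(v)/2\rfloor+1\leq r-|X|-1$ neighbors in the other part. Hence neither part is $r$-reachable in $\G$, a contradiction.
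\end{proof}

\subsection{Three Computable Lower Bounds}
For each $v$, fix a set $K(v)$ of $r$ nodes that contains $v$ and minimizes $c(v,K(v))$. Let
\[
a(v)=c(v,K(v))/r.
\]
In the proofs of this subsection, $\G$ is an $r$-robust graph of cost $\OPT$, and $w(v)$ is the total cost of its edges at $v$. Since $v$ has at least $r$ neighbors, $a(v)$ is at most the average cost of these edges. Therefore
\begin{equation}
\label{eq:avg}
r\sum_v a(v)\leq\sum_v\deg_\G(v)\,a(v)\leq2\,\OPT.
\end{equation}

The first quantity is the price of a starting graph.

\begin{definition}[\textbf{seed}]
A seed consists of nodes $u,s$, possibly equal, and disjoint sets $P,Q$ with $|P|=r-1$ and $|Q|=r$. Its value is
\[
\mu=c(u,P)+r\,c(u,s)+8\,c(s,Q).
\]
\end{definition}

For fixed $u$ and $s$, minimizing $\mu$ is an assignment problem. From now on, $(u,s,P,Q)$ is a seed of minimum value.

\begin{lemma}
\label{lem:seed}
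The minimum value satisfies $r\mu\leq66\,\OPT$.
\end{lemma}

\begin{proof}
Let $X$ consist of the $\lceil r/3\rceil-1$ nodes with the largest $w$. Every other node has $w\leq6\,\OPT/r$. Take a node $u'$ as in Lemma~\ref{lem:degree}, and let $P'$ consist of $u'$ and its $r-2$ cheapest neighbors outside $X$.

By Lemma~\ref{lem:peel}(a), some $s'\in P'$ has a set $Q'$ of $r$ neighbors outside $P'$, and $c(s',Q')\leq w(s')$. Moreover, $u'$ has at least $r-2|X|\geq r/3$ neighbors outside $X\cup P'$, each of cost at least $c(u',s')$. Thus $c(u',P')+\frac r3c(u',s')\leq w(u')$. The seed $(u',s',P',Q')$ has value at most $3w(u')+8w(s')\leq66\,\OPT/r$.
\end{proof}

The second quantity is the price of giving each node $r$ links. Let $k=\lceil r/4\rceil$.

\begin{definition}[\textbf{sweep}]
Initially no node is \textit{served}. Let $t$ run in increasing order through the values of $c$ and $a$. At each $t$, apply the following rules until neither is applicable.
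\begin{itemize}
\item[R1.] If $z$ is unserved and $\B_t^2(z)$ contains at least $r$ served nodes, choose $r$ of them as the \textit{parents} of $z$, and serve $z$.
\item[R2.] If $a(v)\leq t$ and $\B_t(v)$ contains a set $D$ of $k$ unserved nodes, call $v$ an \textit{anchor} with \textit{client set} $D$. Give each node of $D\setminus K(v)$ the parents $K(v)$, and serve all unserved nodes of $D\cup K(v)$.
\end{itemize}
The value of $t$ at which $y$ is served is denoted by $t_y$.
\end{definition}

Each application serves a new node, so the sweep takes polynomial time and the client sets are pairwise disjoint. At the last value of $t$, all balls equal $\V$, so all nodes end up served. The next lemma is the key estimate: the sweep can stall only where every $r$-robust graph has many expensive edges.

\begin{lemma}
\label{lem:sweep}
The sweep satisfies $r\sum_yt_y\leq16\,\OPT$.
\end{lemma}

\begin{proof}
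Fix a real $t\geq0$. Let $U=\{y:t_y>t\}$ and $C=\V\setminus U$. Neither rule is applicable at $t$ when the served set is $C$. Let $\phi(y)$ count the edges of $\G$ at $y$ with cost greater than $t$, so that $\sum_y\phi(y)=2L_\G(t)$. Put $\kappa=k-1<r/4$.

Call $y$ \textit{good} if $a(y)\leq t$, and \textit{bad} otherwise. A good node has $|\B_t(y)\cap U|\leq\kappa$ by R2. A bad node has $|\B_t(y)|<r$ by the definition of $a$.

Consider a good node $z\in U$. By R1, the set $I=C\cap\B_t^2(z)$ has at most $r-1$ nodes. Let $J\subseteq I$ be the set of good nodes in $C\cap\B_t(z)$, and let $\beta(z)$ be the number of bad nodes in $C\cap\B_t(z)$. Since $z$ has degree at least $r$,
\[
|J|\geq r-\phi(z)-\kappa-\beta(z).
\]
List $J$ as in Lemma~\ref{lem:peel}(b). An edge of cost at most $t$ from $y_j$ to a node outside $I$ ends in $\B_t(y_j)\cap U$, so there are at most $\kappa$ such edges. Hence $\phi(y_j)\geq j-\kappa$. We now use
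\begin{equation}
\label{eq:convex}
\tfrac12(x-y)_+^2\geq\tfrac12x^2-xy\qquad(x\geq0)
\end{equation}
with $x=r/2$ to get
\begin{align*}
\sum_{y\in J}\phi(y)&\geq\tfrac12(|J|-\kappa)_+^2
\geq\tfrac12\big(\tfrac r2-\phi(z)-\beta(z)\big)_+^2\\
&\geq\tfrac{r^2}8-\tfrac r2\phi(z)-\tfrac r2\beta(z).
\end{align*}

Sum this over the good nodes $z\in U$. A good node of $C$ lies in $J$ for at most $\kappa$ choices of $z$. A bad node of $C$ contributes to $\beta(z)$ for fewer than $r$ choices. With subscripts denoting the good and bad nodes of a set,
\begin{align*}
\tfrac{r^2}8|U_{\rm good}|&\leq\tfrac r2\sum_{z\in U}\phi(z)+\kappa\sum_{y\in C}\phi(y)+\tfrac{r^2}2|C_{\rm bad}|\\
&\leq rL_\G(t)+\tfrac{r^2}2|C_{\rm bad}|.
\end{align*}
Adding the bad nodes of $U$ gives
\[
r\,|\{y:t_y>t\}|\leq8L_\G(t)+4r\,|\{y:a(y)>t\}|.
\]
Integration over $t\geq0$ yields $r\sum_yt_y\leq8\,\OPT+4r\sum_ya(y)$, and \eqref{eq:avg} finishes the proof.
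\end{proof}

The third quantity is the price of joining the anchors to the seed. For $v\neq v'$, let
\[
\ell(v,v')=a(v)+c(v,v')+a(v').
\]
Let $T$ be the tree of Proposition~\ref{prop:steiner} whose terminals are $s$ and the anchors.

\begin{lemma}
\label{lem:tree}
We have $r^2\ell(T)\leq316\,\OPT+4r\,c(s,Q)$.
\end{lemma}

\begin{proof}
Give $s$ an additional client set, consisting of the $k$ nodes of $K(s)$ that are cheapest from $s$. For each terminal $v$ and each of its client sets $D$, put weight $1/k$ on the pairs $\{v,y\}$ with $y\in D\setminus\{v\}$. Add weight $1/\Gamma(k)$ to every edge of $\G$.

Consider a cut separating two terminals. Let $S$ be its smaller side and let $j=\min\{|S|,k\}$. By Lemma~\ref{lem:peel}(c), the edges of $\G$ contribute at least $\Gamma(j)/\Gamma(k)\geq j/k$. A terminal in $S$ has at least $k-j$ clients outside $S$, and these contribute at least $(k-j)/k$. So the cut has weight at least one.

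We bound $r^2$ times the weighted length in three parts. First, $\ell(\G)\leq3\,\OPT$ by \eqref{eq:avg}, and $\Gamma(k)=k(r-\frac{k-1}2)\geq7r^2/32$. Hence the edges of $\G$ contribute at most $14\,\OPT$.

Second, a client $y$ chosen in R2 for an anchor $v$ has $\ell(v,y)\leq2t_y+a(y)$. These client sets are disjoint and $r^2/k\leq4r$. By Lemma~\ref{lem:sweep} and \eqref{eq:avg}, they contribute at most
\[
4r\sum_y\big(2t_y+a(y)\big)\leq136\,\OPT.
\]

Third, the additional clients of $s$ contribute at most
\[
2r^2a(s)+4r\sum_ya(y)\leq2r\,c(s,Q)+8\,\OPT,
\]
where we used $ra(s)\leq c(s,Q)$. By Proposition~\ref{prop:steiner}, $r^2\ell(T)$ is at most twice the sum of the three parts.
\end{proof}

\section{Construction of Low-Cost $r$-Robust Graphs}
\label{sec:construction}

\subsection{Case 1: A Given Cost}
We now assemble the seed, the tree, and the sweep.

\begin{thm}
\label{thm:main}
Let $r\geq2$ and $n\geq2r-1$, and let $c$ be any cost. In time polynomial in the input size, one can construct an $r$-robust graph $\G^*$ on $\V$ with $rn-\binom{r+1}2$ edges and
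\[
c_3(\G^*)\leq414\,\OPT.
\]
\end{thm}

\begin{proof}
We build $\G^*$ in four steps. A node that is already present is always skipped.
\begin{enumerate}
\item Start with the graph of Proposition~\ref{prop:seed} on $P\cup Q$.
\item Add each node of $K(s)$, linked to all of $Q$.
\item Traverse $T$ outward from $s$. For each edge from $v$ to a child $v'$, add each node of $K(v')$, linked to all of $K(v)$.
\item Add the remaining nodes in the order in which they were served, each linked to its parents.
\end{enumerate}
After Step 3, the set $K(v)$ is present for every anchor $v$. Hence each node added in Step 4 has parents, and they are present when it is added. Every node outside $P\cup Q$ thus receives exactly $r$ links to earlier nodes. Propositions~\ref{prop:seed} and~\ref{prop:attach} give the robustness and the number of edges.

In Step 1, price the links inside $Q$ by walks through $s$, and the links from $P$ to $Q$ by walks through $u$ and $s$. The total is at most
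\[
r\,c(u,P)+r^2c(u,s)+2r\,c(s,Q).
\]
In Step 2, walks through $s$ cost at most $r\,c(s,K(s))+r\,c(s,Q)\leq2r\,c(s,Q)$. In Step 3, the $r^2$ walks from $K(v')$ through $v'$ and $v$ to $K(v)$ cost $r^2\ell(v,v')$ in total, so this step costs at most $r^2\ell(T)$. In Step 4, a node $y$ reaches its parents by two-step walks of total cost at most $2rt_y$, under either rule.

By Lemmas~\ref{lem:sweep} and~\ref{lem:tree}, the sum is at most $r\mu+316\,\OPT+32\,\OPT$. Lemma~\ref{lem:seed} gives the claim.
\end{proof}

\begin{remark}
The walks serve only to price the links. All links of $\G^*$ are direct, and no message is relayed through a possibly misbehaving agent. The order in which nodes are added certifies that $\G^*$ is $r$-robust.
\end{remark}

For a metric $d$ on $\V$, the \textit{range} of a graph is the length of its longest edge. Its \textit{energy} with exponent $\alpha\geq1$ is $\sum_{e\in\E}d(e)^\alpha$, which is the total length when $\alpha=1$.

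\begin{corollary}
\label{cor:metric}
In any metric space, an $r$-robust graph with any one of the following guarantees can be constructed in polynomial time.
\begin{itemize}
\item[(a)] Its energy is at most $414\cdot3^{\alpha-1}$ times the minimum.
\item[(b)] Its range is at most three times the minimum range $R^*$.
\item[(c)] For a given $R\geq R^*$, its range is at most $3R$, and its energy is at most $414\cdot3^{\alpha-1}$ times that of any $r$-robust graph of range at most $R$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $c=d^\alpha$. The triangle inequality and convexity give $d^\alpha\leq3^{\alpha-1}c_3$. For (c), add to the cost of every pair with $d>R$ a penalty larger than $414\sum_{v,v'}d(v,v')^\alpha$. Then $c_3(\G^*)$ is smaller than the penalty, so every link spans at most three steps of length at most $R$. For (b), run (c) with $\alpha=1$ for each pairwise distance $R$, and keep the output of least range.
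\end{proof}

\subsection{Case 2: All Costs at Once, With Bounded Degree}
The graph $\G^*$ depends on the objective and may have nodes of large degree. In a metric space, both drawbacks can be removed at the price of larger constants. In this subsection, $\B_t$ and $L_\G$ refer to $c=d$.

\begin{definition}[$\mathbf r$-\textbf{ring}]
The $r$-ring of a cyclic order of $\V$ links two nodes whenever they are at most $r$ positions apart.
\end{definition}

The next argument follows the one for geometric graphs on a line in \cite{zhang2015}.

\begin{lemma}
\label{lem:ring}
If $n\geq2r-1$, every $r$-ring is $r$-robust.
\end{lemma}

\begin{proof}
For $n\leq2r$, the ring is complete. Otherwise, given disjoint nonempty sets $S_1,S_2$, choose positions $i\in S_1$ and $i+j\in S_2$, with $j\geq1$, such that the nodes between them lie in neither set. If $j\geq r$, then $i$ has $r$ neighbors outside $S_1$.

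If $j<r$, the $2r-j+1$ nodes $i+j-r,\dots,i+r$ are within $r$ positions of both $i$ and $i+j$. Each lies outside $S_1$ or outside $S_2$, and $j-1$ of them lie outside both. So $i$ and $i+j$ together have at least $2r$ neighbors outside their own sets.
\end{proof}

\begin{thm}
\label{thm:ring}
Let $r\geq2$ and $n\geq2r-1$, and let $d$ be a metric. In polynomial time, one can find a cyclic order whose $r$-ring $\mathcal R$ satisfies
\[
L_{\mathcal R}(35t)\leq52\,L_\G(t)
\]
for every $t\geq0$ and every $r$-robust graph $\G$ on $\V$.
\end{thm}

\begin{proof}
Let $\rho(v)$ be the least radius of a ball around $v$ with at least $r$ nodes. As is common in clustering with minimum cluster sizes, scan the nodes by nondecreasing $\rho$, and make $v$ a \textit{center} if no earlier center is within $2\rho(v)$. Assign each node to a nearest center, which divides $\V$ into \textit{cells}. Each $v$ is within $2\rho(v)$ of its center. Distinct centers $v,v'$ satisfy $d(v,v')>2\max\{\rho(v),\rho(v')\}$, so every cell has at least $r$ nodes.

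Take a minimum spanning tree on the centers. In a depth-first traversal, list the nodes of even depth on entry and those of odd depth on exit. This is Sekanina's ordering \cite{sekanina}: cyclically consecutive centers are joined by tree paths of at most three edges, and each tree edge lies on at most two of these paths. Replacing each center by its cell gives our cyclic order.

Fix $\G$ and $t$, and put $L=L_\G(t)$. Call an edge \textit{long} if its length exceeds $t$, and let $\phi(y)$ count the long edges of $\G$ at $y$. Let $Y=\{z:\rho(z)>2t\}$.

For $z\in Y$, apply Lemma~\ref{lem:peel}(b) with $I=\B_{2t}(z)$ and $J=\B_t(z)$. Every edge from $J$ to the outside of $I$ is long, and $|J|\geq r-\phi(z)$. By \eqref{eq:convex},
\[
\sum_{y\in\B_t(z)}\phi(y)\geq\tfrac12|J|^2\geq\tfrac{r^2}2-r\phi(z).
\]
Each $y$ on the left has $\B_t(y)\subseteq I$, so it appears for fewer than $r$ choices of $z$. Summing over $z\in Y$ gives $r|Y|\leq8L$.

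Delete the tree edges longer than $9t$, leaving $m$ components, and merge the cells of each component into one part. Centers in different parts are more than $9t$ apart, and a node outside $Y$ is within $4t$ of its center. Thus an edge of $\G$ between parts is long or has an end in $Y$. A node of $Y$ has fewer than $r$ edges that are not long. Hence at most $L+r|Y|\leq9L$ edges join different parts. If $m\geq2$, Lemma~\ref{lem:peel}(c) applies to each part with $j=r$. In all cases,
\[
(m-1)\Gamma(r)\leq18L.
\]

A link of $\mathcal R$ crosses at most one boundary between consecutive cells, and each boundary is crossed by at most $\Gamma(r)$ links. At all but $2(m-1)$ boundaries, the two centers are within $27t$. A link that avoids $Y$ and the exceptional boundaries has length at most $4t+27t+4t$. The other links number at most $2r|Y|+2(m-1)\Gamma(r)\leq52L$.
\end{proof}

The ring $\mathcal R$ therefore has range at most $35R^*$. By integration, its energy is at most $52\cdot35^\alpha$ times the minimum for every $\alpha$ simultaneously. Its maximum degree is at most $2r$, while every $r$-robust graph has a node of degree at least $2r-2$ by Lemma~\ref{lem:degree}.

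The theorem also shows that the gap between the necessary and the sufficient condition for W-MSR costs only constant factors.

\begin{corollary}
Let $F\geq1$ and $n\geq4F+1$. In any metric space, one can construct in polynomial time a $(2F+1)$-robust graph $\mathcal R'$ with $L_{\mathcal R'}(70t)\leq260L_\G(t)$ for every $t\geq0$ and every $(F+1)$-robust $\G$.
\end{corollary}

\begin{proof}
Take the order of Theorem~\ref{thm:ring} for $r=F+1$, and let $\mathcal R'$ be its $(2F+1)$-ring. Split each link that spans $j>r$ positions into two links of $\mathcal R$ spanning $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ positions. A link of $\mathcal R$ is used in at most four splits. Hence $L_{\mathcal R'}(70t)\leq5L_{\mathcal R}(35t)$.
\end{proof}

\section{Optimality of the Factor Three}
\label{sec:hard}
The square $\G^2$ links all pairs of nodes at distance at most two in $\G$.

\begin{thm}
\label{thm:hard}
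For every fixed $r\geq3$, it is NP-hard to distinguish graphs whose square is not $3$-robust from graphs that are $r$-robust.
\end{thm}

We reduce from Label Cover. An instance has variables with values in $[M]$ and constraints $\zeta=\pi(\xi)$, where $\xi\neq\zeta$ are variables and $\pi:[M]\to[M]$ depends on the constraint.

\begin{prop}[\cite{pcp,raz}]
\label{prop:lc}
For every $\eta>0$, there is an $M$ for which it is NP-hard to distinguish satisfiable instances from instances in which no assignment satisfies more than an $\eta$ fraction of the constraints.
\end{prop}

Put $q=r^3$, $h=2q^2$, and $\eta=q^{-4}$. Take $h$ disjoint copies of the given instance. An \textit{item} is a $\{0,1\}$-valued function of their variables that depends on at most $h$ of them. A \textit{rule} is a tuple of items $(g;g_1,\dots,g_q)$ of one of two types:
\begin{itemize}
\item[(i)] at every assignment, at most one $g_i$ differs from $g$;
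\item[(ii)] for some constraint $\zeta=\pi(\xi)$, all $g_i$ equal the function obtained from $g$ by substituting $\pi(\xi)$ for $\zeta$.
\end{itemize}
Since $q,h,M$ are constants, all items and rules can be listed in polynomial time. A family $\F$ of items is \textit{closed} if every rule with $g\in\F$ has some $g_i\in\F$. The decoding by small sets in the next proof is a standard method for promise constraint satisfaction; see \cite{agh}.

\begin{lemma}
\label{lem:decode}
If two disjoint nonempty closed families exist, then some assignment satisfies more than an $\eta$ fraction of the constraints of the given instance.
\end{lemma}

\begin{proof}
We start with a shrinking step. Let $\F$ be closed, and let $g\in\F$ and an item $f$ depend only on a set $Z$ of at most $h$ variables. Suppose that they differ at $q$ or more points of $[M]^Z$. Changing $g$ at one of these points, in $q$ different ways, gives a rule of type (i), so one of the changed functions is in $\F$. Repeating this, we reach a member of $\F$ that differs from $f$ at fewer than $q$ points of $[M]^Z$, all among the original ones.

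Next, every nonempty closed $\F$ has a member that depends on at most $(q-1)^2$ variables. Indeed, shrinking toward $f=0$ gives a member that is a sum modulo two of at most $q-1$ conjunctions of conditions $\xi=b$, with $\xi\in Z$. Among such members and expressions, minimize the total number of conditions. If a conjunction had $q$ conditions, we could drop each of them in turn. The resulting $q$ functions would differ from the original on pairwise disjoint sets, so one would belong to $\F$. This contradicts minimality.

Now let $\F_1,\F_2$ be disjoint, nonempty, and closed. Choose $f'\in\F_1$ and $f\in\F_2$ that depend only on a set $Z$ of at most $2(q-1)^2<h$ variables. Some copy of the instance avoids $Z$, and we work in that copy.

For a variable $\xi$, consider the members of $\F_1$ that depend only on $Z\cup\{\xi\}$; one of them is $f'$. Let $\mathcal D_\xi$ be the collection of their sets of disagreement with $f$ in $[M]^{Z\cup\{\xi\}}$. These sets are nonempty because $f\notin\F_1$. By shrinking, each contains a member of $\mathcal D_\xi$ of size less than $q$. No $q$ of them are pairwise disjoint, since a rule of type (i) starting with $f$ would then put a member of $\F_1$ into $\F_2$.

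Let $H_\xi$ be the union of a maximal pairwise disjoint collection of members of $\mathcal D_\xi$ of size less than $q$. Then $|H_\xi|\leq(q-1)^2$, and $H_\xi$ contains one member of $\mathcal D_\xi$ and meets all of them.

Consider a constraint $\zeta=\pi(\xi)$. Take $g\in\F_1$ on $Z\cup\{\zeta\}$ whose set of disagreement lies in $H_\zeta$. By a rule of type (ii), the substituted function $g'$ is in $\F_1$. Hence $g'(\omega,b)\neq f(\omega)$ for some $(\omega,b)\in H_\xi$, where $\omega\in[M]^Z$. This means that $(\omega,\pi(b))\in H_\zeta$.

Finally, give each $\xi$ the value that it has in an independent uniform element of $H_\xi$. Every constraint holds with probability at least $(q-1)^{-4}>\eta$.
\end{proof}

\noindent\hspace{2em}\textit{Proof of Theorem~\ref{thm:hard}:}
We build a graph $\G$ of polynomial size. For each item, create a nonempty \textit{chain} of layers. Each layer is a clique on $2r$ nodes, and consecutive layers are completely joined. Reserve as many layers as needed as \textit{ports}, with at least two other layers between any two ports.

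For each rule $(g;g_1,\dots,g_q)$, create $r$ disjoint complete $r$-ary trees of depth three, each with $q$ leaves. Join all $r$ roots completely to one unused port of the chain of $g$. In each tree, join the $i$th leaf completely to its own unused port of the chain of $g_i$.

\textit{Suppose that at most an $\eta$ fraction of the constraints can be satisfied.} Let $S$ be nonempty and not $r$-reachable, and let $\F(S)$ be the family of items whose chains meet $S$. A node of $S$ has fewer than $r$ neighbors outside $S$. Consequently, if $S$ meets a chain, it contains at least $r+1$ nodes of every layer of that chain.

For the same reason, an inner tree node in $S$ has a child in $S$, and a leaf in $S$ has a node of its port in $S$. Thus $\F(S)$ is nonempty. If $g\in\F(S)$, then $S$ contains a root of each rule that starts with $g$. Descending that tree shows that some $g_i$ is in $\F(S)$, so $\F(S)$ is closed.

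Two disjoint sets of this kind cannot meet the same chain, because a layer has only $2r$ nodes. They would therefore contradict Lemma~\ref{lem:decode}. Hence $\G$ is $r$-robust.

\textit{Suppose that an assignment $\omega$ satisfies all copies.} Give the color $g(\omega)$ to the chain of $g$ and to the trees of all rules that start with $g$. In each tree, at most one leaf is joined to a chain of the other color. \textit{Mark} this leaf and its parent. Let $S_0,S_1$ be the unmarked nodes of the two colors. Both are nonempty, because the two constant functions are items.

Every edge between the colors joins a marked leaf to its port. Hence a path of length at most two with differently colored ends has a marked end. The nodes within distance two of the marked pair of a tree lie in that tree, in the ports of its leaves, or in the layers next to those ports. These regions are disjoint for different trees. So, in $\G^2$, each node of $S_0$ or $S_1$ has at most two neighbors outside its own set, and $\G^2$ is not $3$-robust.

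The theorem now follows from Proposition~\ref{prop:lc}. \hfill$\blacksquare$

\begin{corollary}
\label{cor:hard}
Fix $r\geq3$ and assume $\mathrm P\neq\mathrm{NP}$. No polynomial-time algorithm that always outputs an $r$-robust graph $\G^*$ can guarantee either of the following:
\begin{itemize}
\item[(a)] $c_2(\G^*)\leq\gamma(n)\,\OPT$ for all costs, where $\gamma$ is any finite-valued function;
\item[(b)] range less than $3R^*$ in all finite metric spaces.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\G$ from Theorem~\ref{thm:hard}. For (a), let $c$ be zero on the edges of $\G$ and one on all other pairs. For (b), let $d$ be the distance in $\G$, truncated at three. If $\G$ is $r$-robust, either guarantee forces $\G^*\subseteq\G^2$. If $\G^2$ is not $3$-robust, this inclusion is impossible, because adding edges preserves robustness. Testing the inclusion would distinguish the two cases.
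\end{proof}

\section{Conclusion}
\label{sec:concl}
We studied the design of $r$-robust graphs for agents at given points of a metric space. (a) The minimum length and energy can be approximated within factors independent of $n$ and $r$. (b) A single ring of degree at most $2r$ is within constant factors for length, energy, and range together. (c) For $r\geq3$ and general metrics, the best polynomial-time factor for the range is exactly three, unless $\mathrm P=\mathrm{NP}$.

The remaining constants are large, and we do not expect them to be tight. It is also open whether the range can be approximated within a factor below three in the Euclidean plane, where our reduction does not apply.

\end{document}
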